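\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Inner Complexity of Inexact Successive Quadratic Approximation Methods with a Black-Box Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each step of a successive quadratic approximation (SQA) method minimizes a known quadratic with Hessian $H$ plus a convex function $g$. We determine how many calls to the Euclidean proximal mapping and the values of $g$ a deterministic method needs for this task, in the worst case over $g$. All other computation is free. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $H$. For every $H$ with $\kappa:=\lambda_1/\lambda_n\ge2$, and every relative error $\varepsilon$ below both $1/\kappa$ and an absolute constant, the answer is
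\[
\min_{0\le r\le n/2}\Big(r+\sqrt{\lambda_{r+1}/\lambda_{n-r}}\Big)\,\ln\frac1\varepsilon
\]
up to absolute constant factors. The upper bound comes from a new inner solver, in which the cost of the extreme eigenvalues is added to the accelerated cost of the remaining ones. The lower bound holds for each individual $H$, in its own dimension, and for arbitrary proximal stepsizes. We also show that no deterministic method with boundedly many calls per outer iteration converges superlinearly for all $g$, even when the smooth part is a fixed quadratic, unless its Hessian is a multiple of the identity.
\end{abstract}

\section{Introduction}
Many problems in statistics and imaging take the form
\begin{align}\label{model}
\min_{x\in\R^n}F(x):=f(x)+g(x),
\end{align}
where $f$ is smooth and $g$ is convex. The regularizer is commonly accessed through
\[
\prox_{\tau g}(z):=\mathop{\arg\min}_{x}\ \tau g(x)+\tfrac12\|x-z\|^2 ,
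\]
and a single evaluation may already require a matrix decomposition or a network flow computation. Successive quadratic approximation (SQA) methods, which include proximal Newton and proximal quasi-Newton methods, pick a positive definite matrix $H_k$ and approximately minimize
\begin{align}\label{sub}
Q_k(x):=\ip{\nabla f(x_k)}{x-x_k}+\tfrac12\ip{x-x_k}{H_k(x-x_k)}+g(x)-g(x_k).
\end{align}
When $H_k$ is not a multiple of the identity, this generally takes an inner loop of proximal evaluations.

The outer iterations of such methods have been studied in depth. Superlinear convergence was established in \cite{BNO,LSS} near strongly convex solutions, and in \cite{LW26,YZS} under error bounds. These results solve (\ref{sub}) more and more accurately as $k$ grows. The authors of \cite{ST} also counted inner iterations. Lee and Wright \cite{LW19} required only the fixed relative accuracy
\begin{align}\label{inexact}
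Q_k(\bar x_{k+1})-\min Q_k\le(1-\eta)\big(Q_k(x_k)-\min Q_k\big),\qquad \eta\in(0,1).
\end{align}
Peng, Zhang and Zhang \cite{PZZ}, whose work is our starting point, stressed that a growing inner cost is usually left out of the analysis. They combined (\ref{inexact}) with a linearly convergent inner solver. Under quadratic growth and a positive lower bound on the stepsizes, they obtained $\mathcal O(\log(1/\varepsilon))$ inner iterations in total.

This leaves two questions. What is the best possible rate of an inner solver for a given matrix $H$? And is the growth of the inner cost in superlinear methods necessary, or only a feature of the known stopping rules?

Several upper bounds are available for the first question. Accelerated proximal gradient methods \cite{Nes} and Douglas--Rachford splitting \cite{GB,LM} need $\mathcal O(\sqrt\kappa)$ calls per digit of accuracy, where $\kappa$ is the condition number of $H$. Cutting-plane methods \cite{Lev,New} have a cost proportional to $n$ instead. The authors of \cite{BFO} reduced the case of a rank-$r$ modification of a simple matrix to an equation in $r$ unknowns. One can nest a cutting-plane method and an accelerated method, as is done for two-block problems in \cite{Gla}, but then their costs multiply.

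Lower bounds for proximal and fixed-point oracles were given in \cite{PR,WS}. They concern the worst member of a class of problems, in a dimension that grows with the number of calls. They therefore do not determine the cost for a given $H$, and they do not exclude superlinear convergence in a given dimension. The fixed-dimension bounds of \cite{NY} concern gradient oracles for an unknown objective.

We answer both questions for deterministic methods that access $g$ only through its proximal mappings and values, counting only these calls. The answer is governed by
\begin{align}\label{KH}
K(H):=\min_{0\le r\le n/2}\Big(r+\max\Big\{1,\sqrt{\lambda_{r+1}(H)/\lambda_{n-r}(H)}\Big\}\Big),
\end{align}
where $r$ is an integer and the eigenvalues are listed in decreasing order. Omitting the maximum with $1$, as in the abstract, changes this number by a factor of at most two. Our contributions are the following.
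\begin{itemize}
\item[1.] We give an inner solver that reaches relative error $\varepsilon$ with $\mathcal O(K(H)\ln(2\kappa/\varepsilon))$ calls, for every closed convex $g$. Its stopping test is computable. For example, if $\lambda_i=\mu+i^{-2}$ with $\mu$ small and $n\ge1/\mu$, then $K(H)$ is of order $\mu^{-1/4}$, while $\sqrt\kappa$ is of order $\mu^{-1/2}$.
\item[2.] For every $H$ with $\kappa\ge2$, and $\varepsilon$ below an absolute constant, we show that $\Omega(K(H)\ln(1/\varepsilon))$ calls are necessary. The two bounds match up to an absolute factor when also $\varepsilon\le1/\kappa$.
\item[3.] For every quadratic $f$ whose Hessian is positive definite and not a multiple of the identity, we show that boundedly many calls per outer iteration cannot give superlinear convergence for all $g$.
\item[4.] The solver extends to nonquadratic $f$ whose own proximal mapping is available. If $0\preceq\nabla^2f\preceq B$ and a solution lies within a known distance $R$, it reaches absolute error $\varepsilon$ with $\mathcal O((1+T)^{1/3}\ln(2+T))$ calls to $g$, where $T=R^2\tr(B)/\varepsilon$. The usual accelerated bound is $\mathcal O((R^2\lambda_1(B)/\varepsilon)^{1/2})$.
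\end{itemize}

Bounds of the same shape as (\ref{KH}), and cube roots of traces, are known for conjugate gradients on linear systems \cite{AL,SW}. Their proofs use polynomial approximation, which is not available for a general $g$. The analogy is also only partial. Conjugate gradients finish in two steps if $H$ has two eigenvalues, each of multiplicity $n/2$, whereas $K(H)=\min\{\sqrt\kappa,n/2+1\}$ in that case.

Section 2 fixes the oracle model and recalls four probabilistic facts. Section 3 describes the solver. Section 4 contains the upper and lower bounds and their consequences, and Section 5 lists open questions. The proofs are collected in the Appendix.

\section{Notations \& Assumptions}
For a symmetric matrix $X$, let $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ be its eigenvalues. If $X\succ0$, let $\|y\|_X^2:=\ip{y}{Xy}$. Unless stated otherwise, we study (\ref{model}) under the following assumptions.
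\begin{itemize}
\item[A1] $g:\R^n\to(-\infty,\infty]$ is proper, closed and convex, and a point $x_0\in\dom g$ is given.
\item[A2] $f:\R^n\to\R$ is differentiable. Matrices $0\prec A\preceq B$ are given such that $f-\frac12\|\cdot\|_A^2$ and $\frac12\|\cdot\|_B^2-f$ are convex.
\item[A3] The function $f$ is known, and computations that do not involve $g$ are free. A \emph{call} is a pair $(z,\tau)\in\R^n\times[0,\infty)$. It returns $p=\prox_{\tau g}(z)$ and $g(p)$, where $p:=z$ if $\tau=0$.
\end{itemize}
The subproblem (\ref{sub}) is the case where $f$ is quadratic and $A=B=H_k$. A \emph{deterministic method} chooses each call as a function of the given data and the earlier answers. After $k$ calls it proposes a point $y_k$ in the same way. No linear span condition is imposed.

Let $x^*$ be the minimizer of $F$, and let $F^*:=F(x^*)$. We write
\[
m:=\lambda_n(A),\qquad M:=\lambda_1(B),\qquad \kappa:=M/m .
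\]
Put $\kappa_r:=\max\{1,\lambda_{r+1}(B)/\lambda_{n-r}(A)\}$ for $0\le r<n$, and $\kappa_n:=1$. Define
\[
K(A,B):=\min_{0\le r\le n}\big(r+\sqrt{\kappa_r}\big).
\]
Then $K(H,H)=K(H)$, since $\kappa_r=1$ for $r\ge\lfloor n/2\rfloor$ when $A=B$.

We use the following known facts.
\begin{itemize}
\item[P1] Under a log-concave probability density, every closed half-space containing the centroid has mass at least $1/e$. This is Gr\"unbaum's inequality; see \cite{LV}.
\item[P2] If $Z$ is a centered Gaussian vector, then $\mathbb P(|\ip{Z}{v_i}|\le t_i\ \forall i)\ge\prod_i\mathbb P(|\ip{Z}{v_i}|\le t_i)$ for any finitely many $v_i$ and $t_i\geq0$ \cite{Sid}.
\item[P3] If $Z\sim\mathcal N(0,\sigma^2I)$ and $S=-S$, then $\mathbb P(Z\in h+S)\ge e^{-\|h\|^2/(2\sigma^2)}\mathbb P(Z\in S)$. This follows by averaging the density at $h+y$ and $h-y$.
\item[P4] If $Z$ is standard Gaussian in dimension $j$, then $\mathbb P(\|Z\|^2\le j/2)\le e^{-j/16}$ \cite[Lemma 1]{LaM}.
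\end{itemize}
A \emph{center} of a finite measure with a log-concave density is a point such that every half-space with that point on its boundary has at most $2/3$ of the mass. By P1, the centroid is a center.

\section{The algorithm}
\subsection{Cuts and Certificates}
Fix an index $r$ attaining $K(A,B)$. Let $\tau:=(\lambda_{r+1}(B)\lambda_{n-r}(A))^{-1/2}$ if $r<n$, and $\tau:=1/M$ if $r=n$. In both cases $1/M\le\tau\le1/m$. Set
\[
\Gamma:=2\big((\tau A)^{-1}+\tau B\big),\qquad D:=\Gamma^{-1},\qquad q:=\min\{2r,n\}.
\]
Let $E$ be spanned by orthonormal eigenvectors for the $q$ largest eigenvalues of $\Gamma$. Denote the orthogonal projections onto $E$ and $E^\perp$ by $\Pi$ and $\Pi^\perp$.

Since $A^{-1}\succeq B^{-1}$, we have $4I\preceq\Gamma\preceq4\kappa I$. If $2r<n$, Weyl's inequality gives $\lambda_{2r+1}(\Gamma)\le4\sqrt{\kappa_r}$. Hence, for all $y$,
\begin{align}\label{norms}
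4\|y\|_D^2\le\|y\|^2\le4\kappa\|y\|_D^2,\qquad \|\Pi^\perp y\|^2\le4\sqrt{\kappa_r}\,\|y\|_D^2 .
\end{align}

We search for $w^*:=x^*+\tau\nabla f(x^*)$. For $w\in\R^n$, define
\begin{align*}
x(w)&:=\prox_{\tau f}(w),\\
G(w)&:=x(w)-\prox_{\tau g}\big(x(w)-\tau\nabla f(x(w))\big),\\
\psi_w(y)&:=\|y-w\|_D^2+\ip{G(w)}{y-w}+\|G(w)\|^2,\\
S_w&:=\{y:\ip{G(w)}{y-w}\le0\}.
\end{align*}
The vector $G(w)$ is the Douglas--Rachford residual and costs one call. For the subproblem (\ref{sub}), finding $x(w)$ means solving a linear system with the fixed matrix $I+\tau H_k$. The next inequality is of the type behind the splitting and projection methods of \cite{He,LM,SoT}.

\begin{lemma}\label{cut}
For every $w$, we have $\psi_w(w^*)\le0$.
\end{lemma}

As in optimal quadratic averaging \cite{DFR}, we combine these inequalities by minimizing their maximum. The minimum value gives both an error bound and a margin for all the cuts.

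\begin{lemma}\label{cert}
Let $W$ be finite and nonempty, let $\Psi:=\max_{w\in W}\psi_w$, and let $c$ minimize $\Psi$. Then $\Psi(c)=-\rho^2$ for some $\rho\ge0$, and:
\begin{itemize}
\item[(i)] $\|y-c\|_D\le\rho$ whenever $\Psi(y)\le0$, and in particular for $y=w^*$;
\item[(ii)] the Euclidean ball of radius $2\rho$ about $c$ lies in $S_w$ for every $w\in W$.
\end{itemize}
\end{lemma}

\subsection{Algorithmic Framework}
The solver is a center-of-gravity method \cite{Lev,New} for a measure that is uniform along $E$ and Gaussian along $E^\perp$. The measure is rebuilt after every $N$ calls.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
\textbf{Initialization}: given $\varepsilon\in(0,1)$, set $N:=\lceil400K(A,B)\rceil$ and $w_0:=x_0+\tau\nabla f(x_0)$\;
Evaluate $G(w_0)$ and set $W:=\{w_0\}$\;
\For{$l=0,1,2,\dots$}{
Let $c_l,\rho_l$ be given by Lemma \ref{cert} for the current $W$\;
\If{$16\kappa^5\rho_l^2\le\varepsilon\rho_0^2$}{
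\Return $y:=\prox_{g/M}\big(x(c_l)-\nabla f(x(c_l))/M\big)$\;}
$\Omega_l:=\{v:\|v-c_i\|_D\le2\rho_i\text{ for all }i\le l\}\cap\bigcap_{w\in W}S_w$\;
Let $\pi$ be the product of Lebesgue measure on $\Pi\Omega_l\subset E$ and $\mathcal N(\Pi^\perp c_l,(\rho_l/4)^2I)$ on $E^\perp$\;
\For{$j=1,\dots,N$}{
Choose a center $w$ of $\pi$ and evaluate $G(w)$\;
Add $w$ to $W$ and restrict $\pi$ to $S_w$\;}
}
\caption{Inner solver with a mixed uniform--Gaussian measure}
\end{algorithm}
\medskip

Let $V_l$ be the $q$-dimensional volume of $\Pi\Omega_l$, with $V_l:=1$ if $q=0$. Every round reduces either the certified error or this volume.

\begin{lemma}\label{progress}
Algorithm 1 is well defined, and $\{\rho_l\}$ is nonincreasing. For the rounds in which it does not stop:
\begin{itemize}
\item[(i)] $V_l/V_0\ge\big(\rho_l/(2\sqrt\kappa\rho_0)\big)^q$;
\item[(ii)] either $\rho_{l+1}\le\rho_l/2$ or $V_{l+1}\le2^{-q-1}V_l$.
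\end{itemize}
\end{lemma}

The dimension of $E^\perp$ does not appear, because a point with a margin forces a dimension-free amount of Gaussian mass to survive the cuts. A similar use of margins is familiar from learning theory \cite{LST}.

\section{Complexity Analysis}
\subsection{Upper Bounds}
\begin{theorem}\label{upper}
Assume A1--A3 and let $\varepsilon\in(0,1)$. Algorithm 1 makes at most
\[
2+\lceil400K(A,B)\rceil\log_2\frac{64\kappa^6}{\varepsilon}
\]
calls, and its output satisfies
\[
F(y)-F^*\le\frac{\varepsilon m}2\|x_0-x^*\|^2\le\varepsilon\big(F(x_0)-F^*\big).
\]
\end{theorem}

With $\varepsilon=1-\eta$, this certifies (\ref{inexact}). Algorithm 1 can therefore serve as the inner solver in \cite{LW19,PZZ}, in finite dimension, with no change to the outer analysis. For instance, a limited-memory BFGS matrix with $\ell$ pairs has the form $\sigma I+X-Y$, where $X,Y\succeq0$ have rank at most $\ell$. It satisfies $K(H)\le\ell+1$, whatever its condition number.

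Regularization gives a result without strong convexity.

\begin{corollary}\label{trace}
Assume A1 and A3. Let $f$ be differentiable and convex, with $\frac12\ip{\cdot}{B\,\cdot}-f$ convex for a given $B\succeq0$. Suppose $F$ has a minimizer within a given distance $R>0$ of $x_0$. For $\varepsilon>0$ put $T:=R^2\tr(B)/\varepsilon$. Then $\mathcal O((1+T)^{1/3}\ln(2+T))$ calls suffice to find $y$ with $F(y)-F^*\le\varepsilon$.
\end{corollary}

\subsection{Lower Bounds}
We first treat a model problem on $\R^d\times\R^d$. For $\delta\in(0,1)$, let
\[
H_0:=\diag(\delta I_d,\delta^{-1}I_d),\qquad f_0(p):=\tfrac12\ip{p}{H_0p},\qquad p_0:=(e_1,0),
\]
where $e_1$ is the first coordinate vector.

\begin{proposition}\label{modelbound}
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $d=1$, $\delta\in(0,1)$, $\theta=(1-\delta)^2/25$ and $\chi=\theta/6$;
\item[(ii)] $d\ge2^{20}$, $\delta=1/d$, $\theta=1/100$ and $\chi=1-2^{19}/d$.
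\end{itemize}
For every deterministic rule for choosing calls, there is a proper closed convex $g_0$ with the following properties. The function $F_0:=f_0+g_0$ has minimum $0$, we have $0<F_0(p_0)\le1$, and the point $p_k$ returned by the $k$-th call satisfies
\[
F_0(p_k)\ge\theta\chi^{2k}\qquad\text{for all }k\ge1 .
\]
\end{proposition}

The proof uses a resisting oracle in the sense of \cite{NY}. The oracle keeps a candidate minimizer that is consistent, with some slack, with all previous answers. At each call it moves the candidate and finds an answer by a minimax argument of Kirszbraun--Minty type \cite{Min}.

In a fixed dimension, the moves cannot be orthogonal to all earlier answers. We make them orthogonal only to the answers with little slack, and nearly orthogonal to the others. A potential function shows that the first group stays small forever. The use of P2 to find such a direction, and the freezing of nearly tight constraints, are borrowed from discrepancy theory \cite{Glu,LoM}.

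Every $H$ contains a model problem of the right size, which gives the general bound.

\begin{theorem}\label{lower}
Let $f$ be a quadratic whose Hessian $H\succ0$ has condition number $\kappa>1$, and let $x_0\in\R^n$. Fix any deterministic method.
\begin{itemize}
\item[(i)] There is a $g$ satisfying A1, with $F(x_0)>F^*$, such that
\[
F(y_k)-F^*\ge\vartheta^{k+1}\big(F(x_0)-F^*\big)\qquad\text{for all }k\ge0,
\]
where $\vartheta:=\big((1-\kappa^{-1/2})^2/150\big)^4$.
\item[(ii)] If $\kappa\ge2$, there is a $g$ satisfying A1, with $F(x_0)>F^*$, such that
\[
F(y_k)-F^*\ge C_0^{-1}\exp\Big(-\frac{C_0k}{K(H)}\Big)\big(F(x_0)-F^*\big)\qquad\text{for all }k\ge0,
\]
where $C_0>1$ is an absolute constant.
\end{itemize}
\end{theorem}

Let $N_H(\varepsilon)$ be the least $k$ for which some deterministic method guarantees
\[
F(y_k)-F^*\le\varepsilon\big(F(x_0)-F^*\big)
\]
for every quadratic $f$ with Hessian $H$ and every pair $(g,x_0)$ satisfying A1. Thus $N_H(1-\eta)$ is the worst-case cost of (\ref{inexact}). Theorem \ref{upper}, with centroids as centers, and Theorem \ref{lower}(ii) immediately give our main conclusion.

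\begin{corollary}\label{exact}
There are absolute constants $c,C,\varepsilon_0>0$ such that, for every $H\succ0$ with $\kappa\ge2$ and every $\varepsilon\in(0,\varepsilon_0]$,
\[
c\,K(H)\ln\frac1\varepsilon\ \le\ N_H(\varepsilon)\ \le\ C\,K(H)\ln\frac\kappa\varepsilon .
\]
In particular, $N_H(\varepsilon)=\Theta(K(H)\ln(1/\varepsilon))$ for $\varepsilon\le\min\{\varepsilon_0,1/\kappa\}$.
\end{corollary}

\subsection{Inner Cost of Superlinear Convergence}
Theorem \ref{lower} applies to a whole outer method, including any warm starts and line searches.

\begin{corollary}\label{nosuper}
Let $f$ be a quadratic whose Hessian is positive definite and not a multiple of the identity. Suppose a deterministic method produces its $k$-th outer iterate $x_k$ after $n_k$ calls in total. Then there are a $g$ satisfying A1 and a constant $C$ such that
\[
\|x_k-x^*\|\ge e^{-C(n_k+k)}\qquad\text{for all }k\ge1 .
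\]
For this $g$, R-superlinear convergence requires $n_k/k\to\infty$, and R-quadratic convergence requires $n_k=\Omega(2^k)$.
\end{corollary}

Conversely, the proximal Newton method attains this growth, with a constant determined by the Hessian at the solution.

\begin{corollary}\label{newton}
Assume A1. Let $\nabla^2f\succeq mI$ with $m>0$, let $\nabla^2 f$ be $L$-Lipschitz with $L>0$, and let $\|x_0-x^*\|\le m/(4L)$. Let $x_{k+1}$ be the output of Algorithm 1 for (\ref{sub}), with $H_k=\nabla^2f(x_k)$, initial point $x_k$ and $\varepsilon=2^{-2^{k+1}}/16$. Then
\[
\|x_k-x^*\|\le\frac m{2L}\,2^{-2^k}.
\]
Moreover, $x_k$ is obtained with $\mathcal O\big(K(H_*)(2^k+k\ln\kappa_*)\big)$ calls in total. Here $H_*:=\nabla^2f(x^*)$, $\kappa_*$ is its condition number, and the implied constant is absolute.
\end{corollary}

\section{Conclusion \& Future Work}
For deterministic methods, a black-box regularizer and $\kappa\geq2$, the worst-case number of calls per digit in an SQA subproblem is of order $K(H)$ at high accuracy. Each extreme eigenvalue can be removed at a constant cost per digit, and no other feature of the spectrum helps by more than a constant factor. In the same model, the growth of the inner cost noted in \cite{PZZ} cannot be avoided by a method that is superlinear for every $g$.

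We have not optimized the constants, which are large, and we have not counted arithmetic. Centers can be approximated by random walks \cite{BV,LV}, but a solver with the same call bound and light linear algebra would be much more useful. We also leave open the case of randomized methods, and the factor $\ln\kappa$ between the bounds of Corollary \ref{exact} at fixed accuracy.

\section*{Appendix}
\subsection*{A. Proof of Lemma \ref{cut}}
Write $x=x(w)$, $G=G(w)$, $h:=x-x^*$ and $h':=\tau(\nabla f(x)-\nabla f(x^*))$. Then $h+h'=w-w^*$. We have
\[
G-\tau\nabla f(x)\in\tau\partial g(x-G),\qquad -\tau\nabla f(x^*)\in\tau\partial g(x^*).
\]
Monotonicity of $\partial g$ gives $\ip{G-h'}{h-G}\ge0$, that is,
\[
\ip{G}{w-w^*}\ge\|G\|^2+\ip h{h'} .
\]
By A2, strong monotonicity gives $\ip h{h'}\ge\|h\|_{\tau A}^2$, and cocoercivity gives $\ip h{h'}\ge\|h'\|^2_{(\tau B)^{-1}}$. For $X,Y\succ0$, minimizing over $h$ with $h+h'$ fixed shows that
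\[
\|h\|_X^2+\|h'\|_Y^2\ge\|h+h'\|^2_{(X^{-1}+Y^{-1})^{-1}} .
\]
Averaging the two lower bounds therefore yields $\ip h{h'}\ge\|w-w^*\|_D^2$. This proves $\psi_w(w^*)\le0$. \qed

\subsection*{B. Proof of Lemma \ref{cert}}
By Lemma \ref{cut}, $\Psi(c)\le\Psi(w^*)\le0$. Since $\Psi-\|\cdot\|_D^2$ is convex, we have $\Psi(y)\ge-\rho^2+\|y-c\|_D^2$ for all $y$. This gives (i). For $w\in W$, the inequality $\psi_w(c)\le-\rho^2$ implies
\begin{align}\label{margin}
\ip{G(w)}{w-c}\ge\|G(w)\|^2+\rho^2\ge2\rho\|G(w)\| ,
\end{align}
which gives (ii). \qed

\subsection*{C. Proof of Lemma \ref{progress}}
The set $W$ only grows, so $\rho_l$ is nonincreasing and $\Omega_{l+1}\subset\Omega_l$. If the algorithm does not stop in round $l$, then $\rho_l>0$.

(i) For $i\le l$, Lemma \ref{cert}(i) for round $i$ gives $\|c_l-c_i\|_D\le\rho_i$. By (\ref{norms}), a vector of Euclidean length at most $2\rho_l$ has $D$-norm at most $\rho_l\le\rho_i$. Together with Lemma \ref{cert}(ii), this shows that $\Omega_l$ contains the Euclidean ball of radius $2\rho_l$ about $c_l$. Also, $\Omega_0$ lies in a Euclidean ball of radius $4\sqrt\kappa\rho_0$. This proves (i).

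In particular, $\pi$ starts each round with a log-concave density and finite positive mass $V_l$. Each restriction preserves log-concavity and at least a third of the mass. Hence centers always exist.

(ii) Suppose $\rho_{l+1}>\rho_l/2$, and put $\sigma:=\rho_l/4$. Let $w_1,\dots,w_N$ be the centers chosen in round $l$. By (\ref{margin}) for round $l+1$, each $G(w_j)$ is nonzero. So the mass of $\pi$ at the end of round $l$ is at most $(2/3)^NV_l$.

We now bound this mass from below. Let $\Omega':=\frac12(c_{l+1}+\Omega_{l+1})\subset\Omega_l$. The set $\Pi\Omega'$ has volume $2^{-q}V_{l+1}$. By Lemma \ref{cert}(ii) and convexity, the ball of radius $\rho_{l+1}>2\sigma$ about any $y\in\Omega'$ lies in every $S_{w_j}$. Thus $y+S\subset\bigcap_jS_{w_j}$, where
\[
S:=\{h\in E^\perp:|\ip{G(w_j)}h|\le2\sigma\|G(w_j)\|\text{ for }j=1,\dots,N\}.
\]
By P2, $S$ has measure at least $0.95^N$ under $\mathcal N(0,\sigma^2I)$ on $E^\perp$. Since $\|y-c_l\|_D\le2\rho_l$, (\ref{norms}) gives
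\[
\frac{\|\Pi^\perp(y-c_l)\|^2}{2\sigma^2}\le128\sqrt{\kappa_r}.
\]
By P3, the fiber of $\bigcap_jS_{w_j}$ over any point of $\Pi\Omega'$ has measure at least $0.95^Ne^{-128\sqrt{\kappa_r}}$ under $\mathcal N(\Pi^\perp c_l,\sigma^2I)$. Fubini's theorem yields
\[
2^{-q}V_{l+1}\,0.95^Ne^{-128\sqrt{\kappa_r}}\le(2/3)^NV_l .
\]
Finally, $\ln(0.95\cdot1.5)>0.35$ and $0.35N\ge70q+140\sqrt{\kappa_r}$. Hence $V_{l+1}\le2^qe^{-70q-12}V_l\le2^{-q-1}V_l$. \qed

\subsection*{D. Proof of Theorem \ref{upper}}
Put $\varepsilon':=\sqrt\varepsilon/(4\kappa^{5/2})$. Suppose the algorithm does not stop in round $l$, so that $\rho_l>\varepsilon'\rho_0$. At most $\log_2(1/\varepsilon')$ of the rounds $0,\dots,l-1$ halve $\rho$. If $J$ is the number of the other rounds, Lemma \ref{progress} gives
\[
2^{-(q+1)J}\ge\big(\varepsilon'/(2\sqrt\kappa)\big)^q,
\]
so $J\le\log_2(2\sqrt\kappa/\varepsilon')$. Therefore $l+1\le\log_2(64\kappa^6/\varepsilon)$. Each such round makes $N$ calls, and the initialization and the output take one call each. This proves the bound on the number of calls.

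By Lemma \ref{cut},
\[
\|G(w_0)\|\le\|w_0-w^*\|\le(1+\tau M)\|x_0-x^*\|\le2\kappa\|x_0-x^*\|.
\]
Minimizing $\psi_{w_0}$ then gives $\rho_0^2\le\frac14\|G(w_0)\|_\Gamma^2\le4\kappa^3\|x_0-x^*\|^2$. The map $x(\cdot)$ is nonexpansive and $x(w^*)=x^*$. So, in the round where the algorithm stops,
\[
\|x(c_l)-x^*\|^2\le\|c_l-w^*\|^2\le4\kappa\rho_l^2\le\frac\varepsilon\kappa\|x_0-x^*\|^2 .
\]
A proximal gradient step with stepsize $1/M$ from any point $x$ produces $y$ with $F(y)-F^*\le\frac M2\|x-x^*\|^2$ \cite[Lemma 2.3]{BT}. This gives the first inequality of the theorem. The second follows from the $m$-strong convexity of $F$. \qed

\subsection*{E. Proof of Corollary \ref{trace}}
Let $\mu:=\varepsilon/R^2$ and $F_\mu:=F+\frac\mu2\|\cdot-x_0\|^2$. Then $\min F_\mu\le F^*+\varepsilon/2$, so the minimizer of $F_\mu$ is within distance $R$ of $x_0$. Its smooth part satisfies A2 with the matrices $\mu I$ and $B+\mu I$. For these matrices, $\kappa\le1+T$ and $\kappa_r\le1+T/(r+1)$. Taking $r=\min\{n,\lfloor T^{1/3}\rfloor\}$ gives $K(\mu I,B+\mu I)\le1+2T^{1/3}$.

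Apply Theorem \ref{upper} to $F_\mu$ with accuracy parameter $1/2$. Within the stated number of calls, it gives
\[
F(y)\le F_\mu(y)\le\min F_\mu+\mu R^2/4\le F^*+\varepsilon .
\]
\qed

\subsection*{F. Proof of Proposition \ref{modelbound}}
\textbf{Step 1: Answers and records.}
We answer a call $(z,\tau)$ by choosing a triple $(p,u,\gamma)$ with $p+\tau u=z$, and reporting $p$ and $\gamma$. This answer is correct for any convex $g_0$ with $g_0(p)=\gamma$ and $u\in\partial g_0(p)$. A family of triples is \emph{compatible} if
\[
\gamma_i\ge\gamma_j+\ip{u_j}{p_i-p_j}\qquad\text{for all }i,j .
\]
For a compatible family, $g_0:=\sup_j(\gamma_j+\ip{u_j}{\cdot-p_j})$ is proper, closed and convex. It satisfies $g_0(p_j)=\gamma_j$ and $u_j\in\partial g_0(p_j)$ for every $j$.

Relative to a \emph{candidate} $c\in\R^{2d}$, define
\begin{align*}
\hat p_j&:=p_j-c,& a_j&:=\gamma_j+f_0(p_j)-f_0(p_j-c),\\
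\hat u_j&:=u_j+H_0c,& b_j&:=-f_0(c)-\gamma_j-\ip{u_j}{c-p_j}.
\end{align*}
Direct expansion shows that
\begin{align}\label{rel}
\gamma_i-\gamma_j-\ip{u_j}{p_i-p_j}=a_i+b_j-\ip{\hat p_i}{\hat u_j}.
\end{align}
In particular, $a_j+b_j=\ip{\hat p_j}{\hat u_j}$. Conversely, any $(\hat p,\hat u,a,b)$ with $a+b=\ip{\hat p}{\hat u}$ comes from a unique triple. The inequalities $a_j,b_j\ge0$ say exactly that triple $j$ is compatible with $(c,-H_0c,-f_0(c))$.

Denote the two blocks of a vector by superscripts. To triple $j$ we attach two \emph{records} $(\xi,\zeta,a)\in\R^d\times\R^d\times\R$, namely
\[
(\hat p_j^{\,1},\hat p_j^{\,2},a_j)\qquad\text{and}\qquad(\hat u_j^{\,2},\hat u_j^{\,1},b_j).
\]
Note that the blocks are swapped in the second record.

Given $s>0$ and a unit vector $e\in\R^d$, we move the candidate to $c':=c+P$, where
\[
P:=s(e,-\delta e),\qquad U:=-H_0P=s(-\delta e,e),\qquad f_0(P)=\delta s^2 .
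\]
Primes denote quantities relative to $c'$. We have
\begin{align*}
\hat p_j'&=\hat p_j-P,& a_j'&=a_j-\ip U{\hat p_j}-\delta s^2,\\
\hat u_j'&=\hat u_j-U,& b_j'&=b_j-\ip P{\hat u_j}-\delta s^2 .
\end{align*}
So both kinds of record change by the same rule:
\begin{align}\label{move}
\xi'=\xi-se,\qquad\zeta'=\zeta+\delta se,\qquad a'=a-s\ip e{\zeta-\delta\xi}-\delta s^2 .
\end{align}
We measure the required slack by
\[
\phi_s(\xi,\zeta):=\theta s\sqrt{s^2+\|\xi\|^2/d+\|\zeta\|^2}.
\]
In both cases of the proposition, $\theta\le(1-\delta)^2/25$.

\medskip\noindent\textbf{Step 2: Answering one call.}
\begin{lemma}\label{extend}
Consider a finite compatible family, a candidate $c$ and a call $(z,\tau)$. Put $\hat z:=z-c+\tau H_0c$. Suppose that $s>0$ and the unit vector $e$ satisfy $\ip e{\hat z^1+\hat z^2}\le0$ and
\begin{align}\label{spare}
a'>\phi_s(\xi',\zeta')+s|\ip e{\xi+\zeta}|\qquad\text{for every record}.
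\end{align}
Then the call has an answer that is compatible with the family, and whose two records $(\xi,\zeta,a)$ relative to $c'$ satisfy $a\ge\phi_s(\xi,\zeta)$.
\end{lemma}

\begin{proof}
Approximate the Euclidean norm in $\phi_s$ from above by a polyhedral norm. This gives a function $\phi\ge\phi_s$ that is a maximum of finitely many affine functions, each with slope of norm at most $2\theta s$ and constant term at most $2\theta s^2$. There are finitely many records, so we can arrange that (\ref{spare}) still holds with $\phi$ in place of $\phi_s$. Define
\begin{align*}
\mathcal A(p)&:=\max\big\{\phi(p^1,p^2),\ \max_j(\ip{\hat u_j'}p-b_j')\big\},\\
\mathcal B(u)&:=\max\big\{\phi(u^2,u^1),\ \max_j(\ip{\hat p_j'}u-a_j')\big\}.
\end{align*}
In coordinates relative to $c'$, an answer must satisfy $p=\hat z-P-\tau U-\tau u$. We use this equation to regard $p$ as a function of $u$. It suffices to find $u$ with
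\[
\Lambda(u):=\mathcal A(p)+\mathcal B(u)-\ip pu\le0 .
\]
Indeed, we then take $a:=\mathcal A(p)$ and $b:=\ip pu-a\ge\mathcal B(u)$. By (\ref{rel}), the resulting triple has all the required properties.

The function $\Lambda$ is strongly convex if $\tau>0$ and polyhedral if $\tau=0$. So it attains its infimum whenever that is finite, and it is enough to show $\inf\Lambda\le0$. By the minimax theorem, we may replace $\mathcal A$ and $\mathcal B$ by arbitrary fixed convex combinations $\ip{\bar u}p-\bar b$ and $\ip{\bar p}u-\bar a$ of their affine pieces. Write
\begin{align*}
\bar p&=\sum_j\alpha_j\hat p_j'+\alpha\tilde h,&\bar a&=\sum_j\alpha_ja_j'-\alpha\tilde t,\\
\bar u&=\sum_j\beta_j\hat u_j'+\beta h,&\bar b&=\sum_j\beta_jb_j'-\beta t .
\end{align*}
Here the weights are nonnegative and $\alpha+\sum\alpha_j=\beta+\sum\beta_j=1$. The functions $\ip hp+t$ and $\ip{\tilde h}u+\tilde t$ are averages of pieces of $\phi(p^1,p^2)$ and $\phi(u^2,u^1)$, respectively.

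With this replacement, the function to be minimized over $u$ is
\[
\Delta-\ip y{u-\bar u}+\tau\|u-\bar u\|^2,
\]
where $\Delta:=\ip{\bar p}{\bar u}-\bar a-\bar b$ and
\begin{align*}
y&:=\hat z-P-\tau U-\bar p-\tau\bar u\\
&\phantom{:}=\hat z-\sum_j\alpha_j\hat p_j-\alpha(P+\tilde h)-\tau\sum_j\beta_j\hat u_j-\tau\beta(U+h).
\end{align*}
If $\Delta\le0$, take $u=\bar u$. If $\Delta>0$, it suffices to show that $y\ne0$ and $\|y\|^2\ge4\tau\Delta$.

Let $v:=(e,e)$, $X:=\sum\alpha_j|\ip v{\hat p_j}|$ and $Y:=\sum\beta_j|\ip v{\hat u_j}|$. Expanding $\Delta$ gives
\begin{align*}
\Delta={}&\sum_{i,j}\alpha_i\beta_j\big(\ip{\hat p_i'}{\hat u_j'}-a_i'-b_j'\big)+\beta\sum_j\alpha_j\big(\ip h{\hat p_j'}+t-a_j'\big)\\
&+\alpha\sum_j\beta_j\big(\ip{\tilde h}{\hat u_j'}+\tilde t-b_j'\big)+\alpha\beta\big(\ip h{\tilde h}+t+\tilde t\big)\\
\le{}&-\beta sX-\alpha sY+5\theta s^2\alpha\beta .
\end{align*}
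We used compatibility for the first sum, (\ref{spare}) for the next two, and $4\theta^2+4\theta\le5\theta$ for the last term.

Thus $\Delta>0$ forces $\alpha,\beta>0$, $X<5\theta s\alpha$ and $Y<5\theta s\beta$. We also have $\ip v{\hat z}\le0$, $\ip vP=\ip vU=(1-\delta)s$, and $|\ip vh|,|\ip v{\tilde h}|\le3\theta s$. Therefore
\[
-\ip vy\ge(\alpha+\tau\beta)(1-\delta-8\theta)s>0 .
\]
The bound on $\theta$ gives $(1-\delta-8\theta)^2\ge0.68^2(1-\delta)^2\ge10\theta$. Since $\|v\|^2=2$ and $(\alpha+\tau\beta)^2\ge4\tau\alpha\beta$, we conclude that
\[
\|y\|^2\ge20\tau\theta s^2\alpha\beta\ge4\tau\Delta .\qedhere
\]
\end{proof}

\noindent\textbf{Step 3: The induction.}
Start with the candidate $c_0:=0$ and the single triple $(p_0,p_0,\frac12)$. Let $s_k:=\chi^k$. We maintain the following invariant after $k$ calls: the triples are compatible, and every record relative to the current candidate $c_k$ satisfies
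\begin{align}\label{inv}
a\ge\phi_{s_k}(\xi,\zeta).
\end{align}
It holds for $k=0$, because $a_0=b_0=\frac12\ge\sqrt2\,\theta$.

Suppose it holds after $k$ calls, and let the next call be given. Write $\bar s:=s_k$ and $s:=s_{k+1}$. For each record, put
\[
R:=\sqrt{\bar s^2+\|\xi\|^2/d+\|\zeta\|^2},\qquad\text{so that}\qquad a\ge\theta\bar sR .
\]
To continue the induction with $c_{k+1}:=c'$, we need a unit vector $e$ that satisfies the hypotheses of Lemma \ref{extend}.

\emph{Case (i).} Choose $e=\pm1$ with $e(\hat z^1+\hat z^2)\le0$. By (\ref{move}) and $s\le\bar s\le R$,
\[
a-a'\le2sR,\qquad\phi_s(\xi',\zeta')\le\theta s(R+\sqrt2s)\le sR,\qquad s|\xi+\zeta|\le2sR .
\]
Since $a\ge\theta\bar sR=6sR$, condition (\ref{spare}) holds.

\emph{Case (ii).} Put $\nu:=2^{19}/d\le\frac12$, so that $s=(1-\nu)\bar s$. Define the \emph{load} of a record by $\omega:=\theta\bar sR/a\in(0,1]$. Let $\Phi$ be the sum of all loads. We add to the invariant the bound
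\begin{align}\label{pot}
\Phi\le4/\nu ,
\end{align}
which holds initially because $\Phi\le2$. It implies $3200\Phi\le d/40$. Call a record \emph{tight} if $\omega\ge1/3200$, and \emph{loose} otherwise. There are at most $d/40$ tight records.

For each record, define two linear functions of $e$:
\[
L_1(e):=\frac{s\ip e{\zeta-\xi}}{dR^2},\qquad L_2(e):=\frac{s\ip e{\zeta-\delta\xi}}a .
\]
Let $\mathcal L\subset\R^d$ be the subspace of vectors $e$ such that:
\begin{itemize}
\item $e$ is orthogonal to $\hat z^1+\hat z^2$;
\item $e$ is orthogonal to $\xi$ and $\zeta$ for every tight record;
\item $\sum\omega\,(L_1(e)+L_2(e))=0$, where the sum runs over all records.
\end{itemize}
Its dimension is at least $d-d/20-2\ge d/2$.

Let $Z$ be standard Gaussian on $\mathcal L$. For a loose record, consider the events
\[
\bar s|\ip Z\xi|\le a\sqrt d/16,\qquad\bar s|\ip Z\zeta|\le a/16 .
\]
Since $\|\xi\|^2\le dR^2$ and $\|\zeta\|^2\le R^2$, Chebyshev's inequality shows that each fails with probability at most
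\[
256\,\bar s^2R^2/a^2=(1600\omega)^2\le800\omega\le\tfrac14 .
\]
We have $1-x\ge e^{-2x}$ on $[0,\frac14]$. So, by P2, all these events hold together with probability at least $e^{-3200\Phi}\ge e^{-d/40}$. By P4, $\mathbb P(\|Z\|^2\le d/4)\le e^{-d/32}$, which is smaller. Hence some $Z\in\mathcal L$ satisfies all the events and has $\|Z\|>\sqrt d/2$.

Take $e:=Z/\|Z\|$. Then every record satisfies
\begin{align}\label{small}
\bar s|\ip e\xi|\le\frac a8,\qquad\bar s|\ip e\zeta|\le\frac a{8\sqrt d},
\end{align}
and both left sides vanish for tight records.

Write $L_i=L_i(e)$. The definition of $R$ gives $|L_1|\le2/\sqrt d$, and (\ref{small}) gives $|L_2|\le1/(4\sqrt d)$. From (\ref{move}), $\delta=1/d$ and $a\ge\bar s^2/100$, we obtain
\[
a'\ge a\Big(1-L_2-\frac{100}d\Big)\ge\frac a2,\qquad s^2+\frac{\|\xi'\|^2}d+\|\zeta'\|^2\le R^2\Big(1+2L_1+\frac2d\Big).
\]
We now use $\sqrt{1+2x}\le1+x$, the bound $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le\frac12$, and $|L_2|+102/d\le1/\sqrt d$. The new load $\omega':=\phi_s(\xi',\zeta')/a'$ then satisfies
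\begin{align}\label{load}
\omega'\le(1-\nu)\,\omega\,\frac{1+L_1+1/d}{1-L_2-100/d}\le(1-\nu)\,\omega\Big(1+L_1+L_2+\frac{110}d\Big).
\end{align}
Note also that $(1-\nu)(1+110/d)\le1-\nu/2$.

For a tight record, $L_1=L_2=0$, so $\omega'<1$. The last term in (\ref{spare}) vanishes, and (\ref{spare}) follows. For a loose record, (\ref{load}) gives $\omega'\le2\omega<\frac12$, and (\ref{small}) gives $s|\ip e{\xi+\zeta}|\le a/4\le a'/2$. So (\ref{spare}) holds for loose records too.

Lemma \ref{extend} now supplies an answer, and (\ref{inv}) holds at step $k+1$. The two new records have load at most $1$ each. When we sum (\ref{load}) over the old records, the linear terms cancel by the definition of $\mathcal L$. The new total load is therefore at most $(1-\nu/2)\Phi+2\le4/\nu$. This restores (\ref{pot}) and completes the induction.

\medskip\noindent\textbf{Step 4: The function $g_0$.}
Since $\|c_k-c_{k-1}\|\le\sqrt2s_k$, the candidates converge to a point $c_\infty$. By (\ref{inv}) and continuity, $a_j,b_j\ge0$ relative to $c_\infty$ for all $j$. So the family of all triples remains compatible after we add $(c_\infty,-H_0c_\infty,-f_0(c_\infty))$.

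Define $g_0$ from this enlarged family as in Step 1. All the answers are correct for $g_0$. Since $-H_0c_\infty\in\partial g_0(c_\infty)$, the point $c_\infty$ minimizes $F_0$, and $F_0(c_\infty)=0$. Also, $F_0(p_0)=(1+\delta)/2\in(0,1]$. Finally, with $a_k$ taken relative to $c_k$,
\[
F_0(p_k)=a_k+f_0(p_k-c_k)\ge a_k\ge\theta s_k^2=\theta\chi^{2k}.
\]
\qed

\subsection*{G. Proof of Theorem \ref{lower}}
Suppose $J:\R^{2d}\to\R^n$ is a linear isometry with $J^THJ=tH_0$ for some $t>0$. Put $o:=x_0-Jp_0$. Given $g_0$, define
\[
g(o+Jp):=tg_0(p)-\ip{\nabla f(o)}{Jp},
\]
and let $g:=+\infty$ outside $o+J\R^{2d}$. Then $F(o+Jp)=f(o)+tF_0(p)$. For $\tau>0$,
\[
\prox_{\tau g}(z)=o+J\prox_{\tau tg_0}\big(J^T(z-o+\tau\nabla f(o))\big).
\]
So each call to $g$ can be simulated by one call to $g_0$. We use a dummy call when a value outside the affine subspace is requested.

Extend the given method by asking for the value of $g$ at each $y_k$ as soon as it is proposed. This is call number $2k+1$ of the extended method. Either $F(y_k)=+\infty$ or $y_k=o+Jp_{2k+1}$. Whenever Proposition \ref{modelbound} applies, it therefore gives a $g$ with $F^*<F(x_0)<\infty$ and
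\begin{align}\label{transfer}
F(y_k)-F^*\ge\theta\chi^{4k+2}\big(F(x_0)-F^*\big)\qquad\text{for all }k\ge0 .
\end{align}

(i) Let the columns of $J$ be unit eigenvectors for $\lambda_n(H)$ and $\lambda_1(H)$. Then $J^THJ=tH_0$ with $d=1$, $\delta=\kappa^{-1/2}$ and $t=\sqrt{\lambda_1\lambda_n}$. Proposition \ref{modelbound}(i) applies, with $\chi^4=\vartheta$ and $\theta\ge\chi^2$. So (\ref{transfer}) proves (i).

(ii) Write $K=K(H)$. For $\kappa\ge2$, the number $\vartheta$ is bounded below by a positive absolute constant. Hence (ii) follows from (i) if $K<2^{22}$.

Otherwise, let $d:=\lfloor K/4\rfloor\ge2^{20}$. Since $K\le n/2+1$, we may take $r=2d-1$ in (\ref{KH}). This gives
\[
\lambda_{2d}/\lambda_{n-2d+1}\ge(2d+1)^2>d^2 .
\]
In particular, $2d<n-2d+1$. Put $\lambda:=\lambda_{n-2d+1}$.

Fix an orthonormal eigenbasis of $H$. For $i=1,\dots,2d$, consider the plane spanned by its $i$-th and $(n+1-i)$-th vectors. These planes are mutually orthogonal and $H$-invariant. On each of them, the Rayleigh quotient takes every value in $[\lambda,d^2\lambda]$. Choose a unit vector with quotient $\lambda$ in each of the first $d$ planes, and one with quotient $d^2\lambda$ in each of the others. With these vectors as the columns of $J$, we have $J^THJ=tH_0$ for $\delta=1/d$ and $t=d\lambda$.

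Proposition \ref{modelbound}(ii) applies. We have $\chi\ge\frac12$, $\chi\ge\exp(-2^{20}/d)$ and $d\ge K/8$. So the factor in (\ref{transfer}) is at least $\frac1{400}\exp(-2^{25}k/K)$. This proves (ii). \qed

\subsection*{H. Proof of Corollary \ref{nosuper}}
After each $x_k$ with $k\ge1$, let the method also take one proximal gradient step from $x_k$ with stepsize $1/M$, and propose the result $\tilde x_k$. This does not affect the outer iterates. The point $\tilde x_k$ is proposed after $n_k+k$ calls. Theorem \ref{lower}(i) gives a $g$ with
\[
\tfrac M2\|x_k-x^*\|^2\ge F(\tilde x_k)-F^*\ge\vartheta^{n_k+k+1}\big(F(x_0)-F^*\big)>0 .
\]
All the claims follow by taking logarithms. \qed

\subsection*{I. Proof of Corollary \ref{newton}}
Let $\hat x_k$ minimize $Q_k$, and put $\Lambda:=L/(2m)$. As in \cite{LSS}, monotonicity of $\partial g$ gives
\[
m\|\hat x_k-x^*\|\le\|\nabla f(x^*)-\nabla f(x_k)-H_k(x^*-x_k)\|\le\tfrac L2\|x_k-x^*\|^2 .
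\]
Let $t_k:=2^{-2^k}$ and $e_k:=\Lambda\|x_k-x^*\|$, so that $\Lambda\|\hat x_k-x^*\|\le e_k^2$. The first inequality of Theorem \ref{upper} and the strong convexity of $Q_k$ give $\|x_{k+1}-\hat x_k\|\le\frac{t_k}4\|x_k-\hat x_k\|$. Hence
\[
e_{k+1}\le e_k^2+\tfrac{t_k}4(e_k+e_k^2).
\]
Since $e_0\le t_0/4$ and $t_{k+1}=t_k^2$, induction yields $e_k\le t_k/4$. This is the stated error bound.

It follows that $\|H_k-H_*\|\le m/4$. So each eigenvalue of $H_k$ is between $3/4$ and $5/4$ times the corresponding eigenvalue of $H_*$. Thus $K(H_k)\le2K(H_*)$, and $H_k$ has condition number at most $2\kappa_*$. By Theorem \ref{upper}, outer iteration $i$ makes $\mathcal O(K(H_*)(2^i+\ln\kappa_*))$ calls. Summing over $i<k$ completes the proof. \qed

\end{document}
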